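\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\nll}{null}

\title{On the Determinant Criterion for Coexistence of Conservative Replicator Dynamics with an Even Number of Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yin, Chen and Sinopoli showed that a nonzero skew-symmetric $4\times4$ payoff matrix yields coexistent replicator dynamics exactly when it is singular and its digraph has a directed cycle. We determine how far this criterion extends. For every even $n$, we characterize the strongly connected digraphs on $n$ nodes on which $\det A=0$ is equivalent to coexistence. They are described by three conditions on perfect matchings. On every other strongly connected digraph of even order, coexistence fails on a nonempty relatively open set of singular payoff matrices. The criterion can hold only if at least a fraction $1/2-o(1)$ of all pairs of strategies are tied, and the constant $1/2$ is optimal. Nevertheless, every sign pattern on $n/2$ strategies occurs inside a digraph on which the criterion holds.
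\end{abstract}

\section{Introduction}

Replicator dynamics describes how the shares of $n$ strategies in a large population respond to payoffs~\cite{HS}. In the conservative case, the payoff matrix $A$ can be taken skew-symmetric, and the state $x$ moves in the standard simplex according to
\begin{equation}\label{eq:rep}
\dot x_i=x_i(Ax)_i,\qquad i=1,\dots,n.
\end{equation}
The system is \emph{coexistent} if each interior trajectory stays away from the boundary. This happens exactly when $A$ has a strictly positive null vector~\cite{AL,KKWF}, and we then call $A$ coexistent too. For even $n$, coexistence thus imposes an equation, $\det A=0$, together with inequalities on the null space.

Yin, Chen and Sinopoli~\cite{YCS} found that for $n=4$ these inequalities can be read off the digraph $\G_A$, which has an edge $(i,j)$ whenever $a_{ij}<0$. A singular matrix $A\neq0$ is coexistent if and only if $\G_A$ has a directed cycle. They name arbitrary even dimensions as the next problem.

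\subsection{Scope and main contributions}

We ask on which digraphs such a criterion is valid. If $Az=0$ with $z>0$, then the numbers $|a_{ij}|z_iz_j$ form a positive circulation on $\G_A$. A connected digraph that supports coexistence is therefore strongly connected. Conversely, a strongly connected digraph carries a positive circulation, and hence a coexistent matrix. Since different components do not interact, we work with strongly connected digraphs. We call such a digraph $\G$ \emph{determinantal} if, for all skew-symmetric $A$ with $\G_A=\G$,
\[
\text{\eqref{eq:rep} is coexistent}\quad\Longleftrightarrow\quad\det A=0 .
\]
By~\cite{YCS}, all strongly connected digraphs on four nodes are determinantal. We prove three results for even $n$.
\begin{enumerate}
\item In Sections~\ref{sec:char} and~\ref{sec:boundary}, we characterize the determinantal digraphs in purely graph-theoretic terms (Theorem~\ref{thm:main}). The theorem also shows that no digraph is gained by asking for coexistence only on a dense set of singular matrices.
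\item In Section~\ref{ssec:split}, we construct determinantal digraphs from strongly connected digraphs that have no two disjoint directed cycles (Theorem~\ref{thm:split}). The construction accommodates any prescribed sign pattern on half of the strategies.
\item In Section~\ref{ssec:ties}, we show that the largest number of edges of a determinantal digraph is $n^2/4+O(n^{3/2})$ (Theorem~\ref{thm:ties}). So, although a four-strategy example needs no ties, a large example must have $a_{ij}=0$ for at least about half of all pairs.
\end{enumerate}

\subsection{Literature review}

Knebel, Kr\"uger, Weber and Frey~\cite{KKWF} used Pfaffians to locate the payoffs at which coexistence occurs. Apart from~\cite{YCS}, the closest work is that of Geiger, Knebel and Frey~\cite{GKF}, from which we take the idea of studying~\eqref{eq:rep} through signs of perfect matchings. They construct digraphs of odd order that are coexistent for all weights, and they observe that even cycles require tuned weights. In odd order every skew-symmetric matrix is singular, so the question becomes theirs, and we do not treat it. In even order the singular matrices typically form a hypersurface, and one has to follow a null space of dimension at least two along it.

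Deducing the signs of null vectors from the signs of the entries is a theme of qualitative matrix theory~\cite{KLM,AB,BS}. In the classical problems of that theory the entries vary independently, whereas ours are coupled by skew-symmetry and by $\det A=0$. Sign patterns that exclude stable coexistence in Lotka--Volterra systems with self-regulation were recently studied in~\cite{CIPZ}.

Our graph-theoretic tools come from matching theory~\cite{LP}. Condition (C1) below is related to Kita's partial order on elementary components~\cite{Kita}. Digraphs without two disjoint directed cycles were classified by McCuaig~\cite{McC}. We know of no earlier characterization of determinantal digraphs for any even $n\ge6$.

\subsection{Notation}

Throughout, $n$ is even and $\G$ is a digraph with node set $\V=\{1,\dots,n\}$, no loops, and at most one edge between any two nodes. Let $Q(\G)$ be the set of skew-symmetric $A$ with $\G_A=\G$. It is an open orthant whose coordinates are the \emph{weights} $|a_{ij}|$ of the edges. Let $\Sigma(\G)$, or just $\Sigma$, be the set of its singular members. We write $A[S]$ and $A[S,S']$ for submatrices and $\G[S]$ for induced subgraphs. Vectors indexed by a subset of $\V$ are extended by zero, and inequalities are entrywise.

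Paths, cycles, components and matchings ignore directions unless they are called directed. A subgraph is \emph{conformal} if the nodes outside it have a perfect matching. An edge is \emph{allowed} if it lies in a perfect matching. If $\G$ has a perfect matching, its \emph{elementary components} are the node sets of the components formed by the allowed edges.

A \emph{fork} is a path of length two whose edges both enter or both leave the middle node, its \emph{center}. A path or cycle of even length is \emph{twisted} if an odd number of its edges point forward. Equivalently, when it is cut into consecutive paths of length two, an odd number of these are forks. A \emph{singular cycle} is a conformal even cycle that is not twisted.

The Pfaffian $\Pf A$ is a polynomial in the weights with one monomial for each perfect matching. The coefficient $\pm1$ of this monomial is the \emph{sign} of the matching. We use the following standard facts~\cite{LP}.
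\begin{itemize}
\item Two perfect matchings that differ on a single cycle have opposite signs if and only if that cycle is singular.
\item For generic weights, the rank of $A$ is twice the size of a maximum matching.
\item (Gallai) If every node of a connected graph is missed by some maximum matching, then the graph has odd order.
\item (Tutte) If $\G$ has a perfect matching, then $\G-B$ has at most $|B|$ components of odd order.
\end{itemize}
A nonempty set $B$ attaining Tutte's bound is a \emph{barrier}. Every perfect matching matches the nodes of a barrier into distinct odd components. Hence the even components of $\G-B$ are unions of elementary components, and $\G-b-b'$ has no perfect matching for distinct $b,b'\in B$.

\section{Characterization of Determinantal Digraphs}\label{sec:char}

\subsection{Necessary and sufficient condition}

Let $H$ be an elementary component. An \emph{$H$-arm} is a path $R$ of positive even length, with its first node in $H$ and all other nodes outside $H$, such that $\G-H-R$ has a perfect matching.

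A \emph{one-way cover} is a set $F$ of edges that covers all nodes and whose edges at any node either all enter it or all leave it. A \emph{completion} of $F$ is a perfect matching $M$ for which $M\setminus F$ is minimal under inclusion among all perfect matchings.

\begin{Theorem}\label{thm:main}
For a strongly connected digraph $\G$ of even order, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\G$ is determinantal.
\item The coexistent matrices are dense in $\Sigma(\G)$.
\item $\G$ has a perfect matching and satisfies the three conditions below.
\begin{enumerate}[label=(C\arabic*)]
\item For some elementary component $H$, every node outside $H$ is the last node of an $H$-arm, and no $H$-arm is twisted.
\item If a singular cycle contains a twisted path with ends $u$ and $v$, then $\G-u-v$ has a perfect matching.
\item For every one-way cover $F$, all completions of $F$ have the same sign.
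\end{enumerate}
\end{enumerate}
\end{Theorem}

\begin{Remark}
For $n=4$ the conditions hold automatically. Since $\Sigma\neq\varnothing$, there are two perfect matchings, so (C1) holds with $H=\V$. A failure of (C2) would make the center of a fork a source or a sink of $\G$. Finally, a one-way cover cannot be a star with three edges or a $4$-cycle, because its edges would form a directed cut. It therefore contains exactly one perfect matching, which is its only completion. This recovers the criterion of~\cite{YCS} for its four strongly connected classes.
\end{Remark}

Clearly (a) implies (b). We show in Section~\ref{ssec:weak} that (C3) holds exactly when every singular matrix has a nonzero nonnegative null vector, and in Section~\ref{ssec:nec} that (b) implies (c). In Section~\ref{sec:boundary}, conditions (C1) and (C2) are used to pass from nonnegative null vectors to positive ones.

\subsection{Null vectors and matchings}

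Let $Z(A)$ be the set of nodes at which all nonnegative null vectors of $A$ vanish. We recall Tucker's theorem of the alternative~\cite{Tucker}.

\begin{Lemma}\label{lem:tucker}
For every skew-symmetric $A$, there are a null vector $y\geq0$ with support $\V\setminus Z(A)$ and a vector $w$ such that $Aw\geq0$ has support $Z(A)$. Whenever $Aw\ge0$, the support of $Aw$ lies in $Z(A)$.
\end{Lemma}

Thus $A$ is coexistent if and only if $Z(A)=\varnothing$. We call $A$ \emph{semipositive} if $Aw>0$ for some $w$, that is, if $Z(A)=\V$. This is an open condition.

For distinct nodes $u,v$, put $P_{uv}=\partial\Pf A/\partial a_{uv}=\pm\Pf A[\V\setminus\{u,v\}]$, with $P$ skew-symmetric. Suppose $A$ is singular. Then $P\ne0$ if and only if $A$ has nullity two. In that case we choose a basis $y,y'$ of $\nll(A)$ and set $g_v=(y_v,y'_v)$. The columns of $P$ are null vectors, so
\begin{equation}\label{eq:gale}
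P_{uv}=\kappa\det(g_u,g_v)\qquad\text{for some }\kappa\neq0 .
\end{equation}
If $g_v$ is a negative multiple of $g_u$, then $A$ is not coexistent. Near a matrix of nullity two, the null spaces of the singular matrices vary continuously.

An edge $uv$ is \emph{active} at $A\in\Sigma$ if $P_{uv}\neq0$. We call $A$ \emph{regular} if some edge is active. We call $A$ \emph{general with core $H$} if $H$ is an elementary component, $A[\V\setminus H]$ is nonsingular, and the active edges are exactly the allowed edges in $H$.

\begin{Lemma}\label{lem:general}
If $\G$ has a perfect matching, then the general matrices are open and dense in $\Sigma$.
\end{Lemma}

\begin{proof}
Up to sign, $\Pf A$ is the product of the polynomials $f_H=\Pf A[H]$ over the elementary components. Each $f_H$ is homogeneous of degree one in the weights at any node of $H$. In a factorization of $f_H$, these weights therefore all occur in the same factor. The allowed edges connect $H$, so $f_H$ is irreducible.

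Being affine in each variable, $f_H$ is harmonic, and so it takes both signs near each of its zeros. Its zero set thus has codimension one near each of its points. The other factors, and the derivatives of $f_H$ along the allowed edges in $H$, are not divisible by $f_H$. They vanish on a subset of this zero set of codimension at least two. The remaining zeros of $f_H$ are precisely the general matrices with core $H$, and they form an open subset of $\Sigma$.
\end{proof}

The next two lemmas are proved in the Appendix.

\begin{Lemma}\label{lem:cover}
The digraph of a semipositive skew-symmetric matrix has a one-way cover.
\end{Lemma}

Let $H$ be an elementary component and $O=\V\setminus H$. If $A[O]$ is nonsingular, then every null vector satisfies $y_O=Ny_H$, where $N=-A[O]^{-1}A[O,H]$. The signed Pfaffians of the principal minors of order $|O|$ form a null vector of $A[O\cup\{h\}]$. Hence
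\begin{equation}\label{eq:cramer}
N_{vh}\Pf A[O]=\pm\Pf A[(O\cup\{h\})\setminus\{v\}],\qquad h\in H,\ v\in O,
\end{equation}
with a sign that does not depend on the weights. The symmetric difference of a perfect matching of $(O\cup\{h\})\setminus\{v\}$ and one of $O$ contains an $H$-arm from $h$ to $v$.

\begin{Lemma}\label{lem:arms}
If $H$ is as in (C1), then the following hold for all $A\in Q(\G)$:
\begin{enumerate}
\item $A[O]$ is nonsingular and $N\geq0$.
\item If $B$ is a barrier and $K$ is an even component of $\G-B$, then $K\subseteq O$ and $A[K]$ is nonsingular.
\end{enumerate}
\end{Lemma}

\subsection{Nonnegative null vectors}\label{ssec:weak}

\begin{Proposition}\label{prop:weak}
Let $\G$ have a perfect matching. Then $\Sigma(\G)$ contains a semipositive matrix if and only if (C3) fails.
\end{Proposition}

\begin{proof}
Suppose first that a one-way cover $F$ has completions of both signs. Put $w_v=1$ if the edges of $F$ leave $v$, and $w_v=-1$ if they enter $v$. Then $Aw>0$ for every matrix whose digraph has edge set $F$.

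Given a completion $M$, assign weight $1$ to $M\cap F$, weight $\delta$ to $F\setminus M$, weight $\varepsilon$ to $M\setminus F$, and weight $\eta$ to all other edges. By minimality, every perfect matching in $F\cup M$ contains $M\setminus F$. So for $\eta=0$ the Pfaffian equals $\varepsilon^{|M\setminus F|}(\operatorname{sign}M+O(\delta))$. Taking $0<\eta\ll\varepsilon\ll\delta\ll1$, we obtain a point of the convex set $\{A\in Q(\G)\mid Aw>0\}$ at which $\Pf A$ has the sign of $M$. The Pfaffian takes both signs on this set, so it vanishes there.

Conversely, suppose that $\Sigma(\G)$ contains a semipositive matrix. Let $\G'$ be a minimal spanning subgraph that has a perfect matching and a semipositive matrix $A\in\Sigma(\G')$. By Lemma~\ref{lem:general}, we may take $A$ to be general for $\G'$, with core $H$.

\emph{Step 1: The core is a cycle.}
Fix $v\in H$. Since $g_v\neq0$, we can choose $w$ with $Aw>0$ and $w_v=0$. Let $y\neq0$ be a null vector with $y_v=0$. By~\eqref{eq:gale}, an edge $vj$ is active exactly when $y_j\neq0$. Changing row and column $v$ does not affect the other entries of $Ay$ and $Aw$. We may therefore replace row $v$, denoted by $r$, by any row orthogonal to $y$ whose product with $w$ is positive. The new matrix is still singular and semipositive.

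Since $r\cdot y=0$, the row $r$ is a sum of rows that are orthogonal to $y$, whose nonzero entries have the signs of $r$, and which are supported on two active edges or on one inactive edge. One summand $r'$ satisfies $r'\cdot w>0$. Active edges are allowed, so keeping an active edge at $v$ keeps a perfect matching. There are two cases.

\emph{Case 1: $r'$ uses two active edges.} Replacing $r$ by $r'$, we see from minimality that $v$ has no other edges.

\emph{Case 2: $r'$ uses an inactive edge.} Add to $r'$ a small multiple of a summand that uses two active edges. By minimality, these are the only active edges at $v$. Moreover, replacing $r$ by $r'$ deletes both of them and leaves a semipositive matrix.

In either case $v$ has exactly two active edges, so the allowed edges in $H$ form a cycle $C$. Its two perfect matchings $M^+$ and $M^-$ contribute opposite signs, since $\Pf A[H]=0$. The perfect matchings of $\G'$ are the sets $M^\pm\cup M_0$, where $M_0$ is a perfect matching of $\G'-H$.

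\emph{Step 2: $\G'$ has a one-way cover $F$ that either contains $C$, or misses an edge of $M^+$ and an edge of $M^-$.}
If Case 2 occurs at some node, apply Lemma~\ref{lem:cover} to the matrix obtained there.

Otherwise $C$ is a component of $\G'$. Then $A[H]$ and $A[\V\setminus H]$ are semipositive, and Lemma~\ref{lem:cover} covers $\V\setminus H$. Each of the two color classes of $C$ is the support of a null vector, which changes sign exactly across the forks centered in the other class. Both vectors must change sign, so each class contains at least two centers.

If two centers in different classes are nonadjacent, their forks are disjoint and leave two paths of even order. Cover $H$ by these forks and matchings of the paths. The two edges of $C$ that join one fork to the rest are then missed, and one lies in $M^+$ and the other in $M^-$. If all centers in different classes are adjacent, then $C$ is a $4$-cycle with four centers, and we cover $H$ by $C$ itself.

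\emph{Step 3: $F$ has completions of both signs.}
Choose $M_0$ with $M_0\setminus F$ minimal. Let $M$ be a perfect matching of $\G$ with $M\setminus F\subseteq(M^+\cup M_0)\setminus F$. Then $M$ lies in $\G'$. Equality holds in the inclusion on $C$ by Step~2, and off $C$ by the choice of $M_0$. Hence $M^+\cup M_0$ is a completion of $F$ in $\G$. The same holds for $M^-\cup M_0$, and their signs are opposite.
\end{proof}

\subsection{Necessity of the conditions}\label{ssec:nec}

\begin{proof}[Proof that (b) implies (c) in Theorem~\ref{thm:main}]
\emph{Existence of a perfect matching.}
If there is none, then $\Sigma=Q(\G)$. By (b), some coexistent $A$ has generic rank. Its null vector is nonzero at each node, so deleting any one node preserves the rank. Each node is therefore missed by a maximum matching, and Gallai's lemma contradicts the parity of $n$.

\emph{Proof of (C3).}
Semipositive matrices form an open subset of $\Sigma$, and none of them is coexistent. Apply Proposition~\ref{prop:weak}.

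\emph{Proof of (C2).}
Let a singular cycle $C$ contain a twisted path from $u$ to $v$. Let $A_0$ have weight one on $C$ and on a perfect matching of the remaining nodes, and weight zero elsewhere. Then $A_0$ has nullity two, and $g_v=-g_u\ne0$. Varying one weight on $C$ gives the Pfaffian either sign, so $A_0$ lies in the closure of $\Sigma$.

Suppose that $\G-u-v$ has no perfect matching. Then $P_{uv}$ vanishes identically. By~\eqref{eq:gale} and continuity, $g_v$ is a negative multiple of $g_u$ at all matrices of $\Sigma$ near $A_0$. This contradicts (b).

\emph{Proof of (C1).}
Since $\Sigma\neq\varnothing$, Lemma~\ref{lem:general} and (b) provide a coexistent general matrix $A$. Let $H$ be its core. A positive null vector satisfies $y_O=Ny_H$, so no row of $N$ vanishes. By~\eqref{eq:cramer}, each node of $O$ is the last node of an $H$-arm.

Suppose that an $H$-arm $R$ from $h$ to $v$ is twisted. Let $A_\varepsilon$ agree with $A$ inside $H$. Give it weight one on $R$ and on a perfect matching of $\G-H-R$, and weight $\varepsilon$ on all other edges that meet $O$. Then $A_\varepsilon\in\Sigma$ for $\varepsilon>0$. The matrix $A_0[O]$ is nonsingular, so $A_0$ has nullity two and $g_h\ne0$. The rows of $A_0$ at the odd positions of $R$ give $g_v=-g_h$.

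Every matrix of $\Sigma$ near $A_0$ is general with core $H$, so the edges of $R$ are inactive there. If such a matrix were coexistent, all the vectors $g_u$ would be nonzero, and those along $R$ would be parallel. Then $g_v$ would be a negative multiple of $g_h$, which is impossible. This again contradicts (b).
\end{proof}

\section{Equilibria on the Boundary}\label{sec:boundary}

We now prove that (c) implies (a). Assume (c) throughout this section, and let $H$ be as in (C1). Suppose that $A\in\Sigma$ is not coexistent. By Proposition~\ref{prop:weak}, its null space meets the simplex, but it does so only on the boundary. We will produce a barrier that violates (C1) or (C2).

Write $Z=Z(A)$ and $S=\V\setminus Z$. Both sets are nonempty. Let $y\geq0$ be a null vector with support $S$, and let $B\neq\varnothing$ be the set of nodes of $Z$ adjacent to $S$. The components of $\G[S]$ are components of $\G-B$. For each of them, say $K$, the restriction $y_K$ is a positive null vector of $A[K]$. Define
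\[
W=\{w\in\R^n\mid Aw=0\text{ on }S\},\qquad W_+=\{w\in W\mid Aw>0\text{ on }Z\}.
\]
By Lemma~\ref{lem:tucker}, $W_+$ is a nonempty open subset of $W$.

\begin{Lemma}\label{lem:ray}
If $A\in\Sigma$ is regular, then $g_v=0$ for all $v\in Z(A)$.
\end{Lemma}

\begin{proof}
Suppose not. The null vectors supported in $S$ are then the multiples of $y$, so $\dim W=|Z|+1$. Complete $y$ to a basis $y,y'$ of $\nll(A)$. The vector $y'$ is not zero on $Z$, and it is orthogonal to $Aw$ for $w\in W_+$. It therefore takes both signs on $Z$.

\emph{Step 1: The structure of $W$.}
Near $A$, the set $\Sigma$ is a smooth hypersurface of $Q(\G)$. Fix $w\in W_+$, and suppose that some tangent vector $D$ satisfies $y^\top Dw>0$. The restriction of the range of $A$ to $S$ is the orthogonal complement of $y$. So there is a $w_1$ with $Dw+Aw_1>0$ on $S$. Along a curve $A_t=A+tD+o(t)$ in $\Sigma$, we then have $A_t(w+tw_1)>0$ for small $t>0$. This contradicts Proposition~\ref{prop:weak}.

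The linear form $D\mapsto y^\top Dw$ is therefore a multiple of the differential of $\Pf$. By~\eqref{eq:gale}, there is a $\mu$ such that
\[
y_iw_j-y_jw_i=\mu\,(y_iy'_j-y_jy'_i)\qquad\text{for all edges }ij .
\]
Let $W_0\subseteq W$ consist of the vectors that vanish on $B$ and are proportional to $y$ on each component of $\G[S]$. The display says that $w-\mu y'\in W_0$. As $W_+$ spans $W$, we get $W=W_0+\R y'$. If $\G[S]$ has $c$ components, then $\dim W_0=c+|Z|-|B|$, so $c\geq|B|$.

\emph{Step 2: $B$ is a barrier, and $y'$ takes both signs on $B\cap H$.}
Suppose that $y'_B=0$. Then $W=\nll(A[S])\oplus\R^{Z\setminus B}$, so $A[S]$ has nullity $|B|+1$. Each block $A[K]$ has positive nullity, of the same parity as $|K|$. By Tutte's bound, at most $|B|$ blocks have odd order. Since $c\ge|B|$, one component of $\G[S]$ is even and the other $|B|-1$ are odd. The number of odd components of $\G-B$ has the parity of $|B|$, so $B$ is a barrier. The singular even block contradicts Lemma~\ref{lem:arms}.

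Thus $y'_B\neq0$. It follows that $c=|B|$ and that $W_0=\{w\in W\mid w_B=0\}$. Every block $A[K]$ therefore has nullity one and odd order. Hence $B$ is a barrier, and Lemma~\ref{lem:arms} gives $Z\setminus B\subseteq O$.

Let $u\in Z\cap O$. From $y_u=0$ and $N\geq0$, we get $N_{uh}=0$ for all $h\in S\cap H$. So $y'_u$ is a nonnegative combination of the entries of $y'$ on $Z\cap H=B\cap H$. These entries must then take both signs.

\emph{Step 3: Reduction to a square matrix.}
For each component $K$ of $\G[S]$, let $z_K>0$ span $\nll(A[K])$. Define the $|B|\times|B|$ matrix
\[
T_{Kb}=\sum_{u\in K}z_ua_{ub}.
\]
Every null vector $x$ of $A$ satisfies $Tx_B=0$. Left null vectors of $T$ correspond to null vectors of $A$ supported in $S$, so they are the multiples of one positive vector.

Using Lemma~\ref{lem:general}, replace $A$ by a nearby general matrix, keeping the sets $S$ and $B$. Its core is $H$, by Lemma~\ref{lem:arms}. The following properties persist by continuity:
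\begin{itemize}
\item each $\nll(A[K])$ is spanned by a vector $z_K>0$;
\item some null vector $y'$ takes both signs on $B\cap H$, and $Ty'_B=0$;
\item $T$ has nullity one and a positive left null vector.
\end{itemize}
The vectors $g_b$ with $b\in B\cap H$ are now nonzero. They are parallel because $B$ is a barrier. So $y'$ has no zero on $B\cap H$.

\emph{Step 4: Construction of a singular cycle.}
The allowed edges connect $H$, and those at $B$ lead into odd components. Hence some component $K_0$ of $\G[S]$ is adjacent to nodes of $B$ carrying both signs of $y'$. Assign to each edge $ub$ between $S$ and $B$ the term $z_ua_{ub}y'_b$. The terms at each component $K$ sum to zero. At $K_0$, both the terms and the numbers $y'_b$ take both signs. We can thus select two edges at $K_0$ whose terms have opposite signs and whose values $y'_b$ have opposite signs.

The rows $K\neq K_0$ of $T$ are linearly independent. Each is a sum of rows orthogonal to $y'_B$ that come from a single edge with $y'_b=0$ or from two edges with terms of opposite signs. By multilinearity, we can select one summand from each row so that the selected rows remain independent. There are $|B|-1$ of them, so they form a basis of the orthogonal complement of $y'_B$. The selected single edges therefore meet each zero of $y'_B$ exactly once. The selected pairs, viewed as links between nodes of $B$, form a spanning tree on the support of $y'_B$. The pair at $K_0$ closes a cycle in this tree.

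Consider a component $K$ on this cycle, with selected edges $ub$ and $u'b'$. The adjugate of $A[K]$ is a positive multiple of $z_Kz_K^\top$. Its $(u,u')$ entry is
\[
\sum_{R=(u=p_0,\dots,p_l=u')}\ \det A[K\setminus R]\ \prod_{s=1}^{l}(-a_{p_{s-1}p_s}),
\]
where the sum runs over the paths in $K$, of length zero if $u=u'$. Some summand is positive. Skew-symmetric determinants are nonnegative and vanish in odd order. So the corresponding path $R$ has even length and is not twisted, and $K\setminus R$ has a perfect matching. The extended path $b,R,b'$ is twisted exactly when $a_{ub}a_{u'b'}>0$. Since the two terms have opposite signs, this happens exactly when $y'_by'_{b'}<0$.

These extended paths form an even cycle $C$ in $\G$. The sign of $y'_b$ changes an even number of times around $C$, so $C$ is not twisted.

The cycle $C$ is also conformal. Orient the rest of the tree away from the cycle. The selected edges then match the remaining components of $\G[S]$ bijectively with the remaining nodes of $B$. Each $K-u$ has a perfect matching, because $z_u\ne0$ makes $A[K\setminus\{u\}]$ nonsingular. The even components of $\G-B$ have perfect matchings as well.

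Thus $C$ is a singular cycle. Its segment through $K_0$ is twisted and has both ends in the barrier $B$. This contradicts (C2).
\end{proof}

It remains to exclude nonregular matrices, and matrices whose whole null space vanishes at some node.

\begin{proof}[Proof that (c) implies (a) in Theorem~\ref{thm:main}]
Suppose that some matrix in $\Sigma$ is not coexistent. Let $Z$ be a largest set of the form $Z(A)$ with $A\in\Sigma$, and put $\Sigma_Z=\{A\in\Sigma\mid Z(A)=Z\}$. By maximality and Lemma~\ref{lem:tucker}, if $A\in\Sigma$ and $Aw\geq0$ is positive on $Z$, then $A\in\Sigma_Z$ and $Aw=0$ on $S$.

\emph{Step 1: Inactive edges.}
Let $A\in\Sigma_Z$, and let $uv$ be an inactive edge with $u\in S$. We claim that
\begin{equation}\label{eq:inactive}
w\in W,\quad w_u=0\qquad\Longrightarrow\qquad w_v=0 .
\end{equation}
Subtracting multiples of $y$ shows that $W_+$ meets the subspace $\{w_u=0\}$. So it suffices to consider $w\in W_+$. A small change $\delta$ of $a_{uv}$ keeps $A$ singular, because $\Pf A$ is affine in $a_{uv}$ with slope zero. Its only effect on $Aw$ is to add $\delta w_v$ at $u$. If $w_v\ne0$, one sign of $\delta$ contradicts the maximality of $Z$. This proves~\eqref{eq:inactive}.

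It follows that small changes of an inactive weight stay in $\Sigma_Z$. (For an edge inside $Z$ this is immediate.) If $\Sigma_Z$ had no regular matrix, we could change the weights one at a time until they were algebraically independent. The Pfaffian would then be nonzero, which is absurd. We may therefore fix a regular $A\in\Sigma_Z$ and an active edge $ij$.

\emph{Step 2: A basis.}
By Lemma~\ref{lem:ray}, $\nll(A)$ vanishes on $Z$. Hence $i,j\in S$, and $A$ maps $W$ onto $\R^Z$. The edges between $S$ and $B$ are inactive, and $y_B=0$. So~\eqref{eq:inactive} shows that all of $W$ vanishes on $B$. Thus
\[
W=U\oplus\R^{Z\setminus B},\qquad\text{where }U=\nll(A[S]).
\]
Consequently, $A[Z\setminus B]$ is nonsingular, $\dim U=|B|+2$, and $AU=\R^B$. Since $g_i$ and $g_j$ are independent, we have $U=\nll(A)\oplus U'$, where $U'=\{k\in U\mid k_i=k_j=0\}$. The space $U'$ has a basis $(k^b)_{b\in B}$ with $Ak^b=e_b$.

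\emph{Step 3: We have $a_{bu}k^b_u\geq0$ for all $b\in B$ and $u\in S$.}
Otherwise $\delta=-1/k^b_u$ has the sign of $a_{bu}$, and adding $\delta$ to $a_{bu}$ gives a matrix $A'\in Q(\G)$. For $k\in U$ we have $A'k=Ak+\delta k_ue_b$. Thus $A'k^b=0$, so $A'$ is singular. Since $k^b$ vanishes at $i$ and $j$, the edge $ij$ is inactive at $A'$.

Moreover, $A'y=\delta y_ue_b\neq0$, so we still have $A'U=\R^B$. As $A[Z\setminus B]$ is nonsingular, the range of $A'$ contains $\R^Z$. Hence $A'\in\Sigma_Z$. Applying~\eqref{eq:inactive} to $A'$, we find that $k_i=0$ implies $k_j=0$ for $k\in U$. This contradicts the independence of $g_i$ and $g_j$.

\emph{Step 4: On each component of $\G[S]$, the vector $k=k^b$ is positive, negative or identically zero.}
We show that $k_u$ and $k_v$ have the same sign for every edge $uv$ in $\G[S]$. If $uv$ is inactive, then $k_u/y_u=k_v/y_v$ by~\eqref{eq:inactive}. If $uv=ij$, both entries vanish.

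Let $uv$ be any other active edge. Suppose that $k_uk_v\leq0$ and that $k_u,k_v$ are not both zero. Add a small $t$ to $a_{uv}$, and adjust $a_{ij}$ so that the Pfaffian stays zero. The edge $uv$ remains active at the resulting matrix $A_t\in\Sigma$, and
\[
A_tk=e_b+t\,(k_ve_u-k_ue_v).
\]
For one sign of $t$, this vector is nonnegative and is positive at $u$ or at $v$. That node belongs to $Z(A_t)$ and lies on an active edge, contrary to Lemma~\ref{lem:ray}.

\emph{Step 5: Conclusion.}
Let $K_0$ be the component of $\G[S]$ containing $i$ and $j$. By Step~4, $U'$ vanishes on $K_0$. So $A[K_0]$ has nullity two, and $K_0$ is even.

Let $K$ be another component, and suppose that $A[K]$ has nullity at least two. Since $y_K>0$, it has a nonzero null vector $k\geq0$ with a zero entry in $K$. Then $k\in U'$, so
\[
k=\sum_{b\in B}(Ak)_b\,k^b,\qquad (Ak)_b=\sum_{u\in K}a_{bu}k_u .
\]
By Steps~3 and~4, each term of the first sum is positive or identically zero on $K$. The same must then hold for $k$, which is a contradiction.

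All components other than $K_0$ therefore have nullity one and are odd. There are $|B|$ of them, since $\dim U=|B|+2$. So $B$ is a barrier, and the singular even block $A[K_0]$ contradicts Lemma~\ref{lem:arms}.
\end{proof}

\section{Examples and the Number of Ties}

\subsection{A family of determinantal digraphs}\label{ssec:split}

Let $\D$ be a strongly connected loopless digraph on $k\geq2$ nodes, in which directed $2$-cycles are permitted. It is \emph{intercyclic} if it has no two node-disjoint directed cycles~\cite{McC}. Its \emph{split} $\widehat\D$ has nodes $i^-,i^+$ and an edge $(i^-,i^+)$ for each node $i$ of $\D$. It also has an edge $(i^+,j^-)$ for each edge $(i,j)$ of $\D$. The split is strongly connected.

\begin{Theorem}\label{thm:split}
The digraph $\widehat\D$ is determinantal if and only if $\D$ is intercyclic. In that case it remains determinantal when arbitrary edges, at most one per pair, are added among the nodes $i^+$.
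\end{Theorem}

\begin{proof}
Listing the nodes $i^+$ first, we have
\[
A=\begin{bmatrix}J&X\\-X^\top&0\end{bmatrix},\qquad\det A=(\det X)^2,
\]
where $J$ records the added edges. The diagonal of $X$ is positive. Off the diagonal, $X_{ij}<0$ on the edges of $\D$ and $X_{ij}=0$ elsewhere. The equation $Xy=0$ reads
\begin{equation}\label{eq:M}
X_{ii}y_i=\sum_{j\neq i}|X_{ij}|\,y_j\qquad\text{for all }i.
\end{equation}
As in Perron--Frobenius theory, strong connectivity makes every nonzero nonnegative solution positive.

\emph{Proof of sufficiency.}
Let $\D$ be intercyclic and let $X$ be singular. By~\eqref{eq:M}, a node with $y_i\neq0$ has an out-neighbor of the same sign. A solution taking both signs would thus give two disjoint directed cycles. So $\nll(X)$ is spanned by some $y>0$. Likewise, $\nll(X^\top)$ is spanned by some $x>0$. Since $x^\top Jx=0$, the equation $Xy'=-Jx$ has a solution. For large $\lambda$, the vector $(x,y'+\lambda y)$ is a positive null vector of $A$.

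\emph{Proof of necessity.}
Let $J=0$, and let $\D$ have two disjoint directed cycles. Following shortest directed paths to their union, partition the nodes into two parts so that every node has an out-neighbor in its own part. Put $y=1$ on one part and $y=-1$ on the other. Give weight one to the edges within the parts and a small weight to the others. Then~\eqref{eq:M} defines a positive diagonal, and the resulting $A$ is singular.

If $A$ were coexistent, then $X$ would have a null vector $z>0$. Some $z+\lambda y$ would be nonnegative and nonzero with a zero entry, which is impossible.
\end{proof}

In particular, every sign pattern on $k$ strategies is induced in a determinantal digraph on $2k$ nodes. Determinantal digraphs therefore cannot be described by forbidden induced subgraphs.

\begin{Remark}
For $n=4$, the digraph also determines the faces of the simplex in which the segment of equilibria ends~\cite[Theorem~2]{YCS}. This fails for determinantal digraphs on six nodes.

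Take a directed hexagon $c_1m_1c_2m_2c_3m_3$ and add the edges $(c_{s+1},c_s)$, with indices modulo three. This digraph is determinantal by Theorem~\ref{thm:split}. Use as weights the sum of a unit flow around the hexagon and flows $f_s>0$ around the triangles $c_sm_sc_{s+1}$. The null space is spanned by the all-ones vector and $\sum_s(1+f_s)^{-1}e_{m_s}$. One end of the segment lies in the facet $x_{m_s}=0$ for which $f_s$ is smallest.
\end{Remark}

\subsection{A sharp bound on the proportion of ties}\label{ssec:ties}

\begin{Theorem}\label{thm:ties}
For even $n\geq4$, the largest number $m(n)$ of edges of a determinantal digraph on $n$ nodes satisfies
\[
\frac{n^2}{4}+\frac n2-1\ \le\ m(n)\ \le\ \frac{n^2}{4}+\sqrt2\,n^{3/2}+2n .
\]
\end{Theorem}

\begin{proof}
Put $k=n/2$.

\emph{Lower bound.}
Let $\D$ have the edges $(i,j)$ for $1\le i<j\le k$ and $(j,1)$ for $j\geq2$. It is strongly connected, and all its directed cycles pass through node $1$. Add a tournament on the nodes $i^+$ of $\widehat\D$. By Theorem~\ref{thm:split} the result is determinantal. It has $2\binom k2+2k-1=k^2+k-1$ edges.

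\emph{Upper bound.}
Let $\G$ be determinantal. It has no conformal $4$-cycle consisting of the four edges from $\{u_1,u_2\}$ to $\{v_1,v_2\}$. Indeed, such a cycle and a perfect matching of the other nodes form a one-way cover containing perfect matchings of both signs, contrary to (C3).

Fix a perfect matching $M$, and write $u'$ for the partner of $u$. Call an edge $(u,v)\notin M$ \emph{paired} if $u'$ and $v'$ are adjacent. At most two unpaired edges run between any two edges of $M$. So $M$ and the unpaired edges number at most $k+2\binom k2=k^2$.

Sort the paired edges $(u,v)$ into four classes, according to whether $u$ and $v$ are the initial or the terminal nodes of their edges in $M$. Each class defines a $k\times k$ zero-one matrix indexed by $M$, with zero diagonal. An all-ones $2\times2$ submatrix would give the four edges from $\{u_1,u_2\}$ to $\{v_1,v_2\}$, with these nodes on four distinct edges of $M$. This $4$-cycle is conformal, as we can match $u_1'v_1'$ and $u_2'v_2'$ and keep the rest of $M$. So there is no such submatrix. By the K\H{o}v\'ari--S\'os--Tur\'an theorem~\cite{KST}, each class then has at most $k^{3/2}+k$ edges. The total is at most $k^2+4k^{3/2}+4k$.
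\end{proof}

The $4$-cycle in this proof also shows that four is the largest even order in which every strongly connected digraph is determinantal. For $n\geq6$, add to it a directed path on $n-4$ nodes, with edges from $v_1,v_2$ to its first node and from its last node to $u_1,u_2$.

\section{Conclusion and Outlook}

For strongly connected digraphs of even order, we have determined exactly when singularity of the payoff matrix is equivalent to coexistence. The class is described by (C1)--(C3). It contains the splits of all strongly connected intercyclic digraphs, and its densest members have edge density $1/2+o(1)$. We have not obtained a polynomial-time test of the three conditions, nor the exact value of $m(n)$. A structure theorem for determinantal digraphs would be of interest. By Theorem~\ref{thm:split}, it would have to encompass McCuaig's classification.

\appendix
\section{Proofs of Lemmas~\ref{lem:cover} and~\ref{lem:arms}}

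\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Choose $w$ with no zero entry and $Aw>0$. Suppose that $w$ has constant sign on a directed cycle. The matrix with weights $1/(w_iw_j)$ on this cycle annihilates $w$. Subtracting a suitable multiple of it deletes an edge, reverses none, and preserves $Aw$. We may thus assume that there is no such cycle.

For each $v$, choose a neighbor $\pi(v)$ with $a_{v\pi(v)}w_{\pi(v)}>0$. The edges joining a node $u$ to its preimages under $\pi$ all leave $u$ if $w_u>0$, and all enter $u$ if $w_u<0$. Consider a component of the map $\pi$, with its unique cycle $\Gamma$. Starting from the leaves, mark a node outside $\Gamma$ whenever it has an unmarked preimage.

If some node of $\Gamma$ has an unmarked preimage outside $\Gamma$, mark it and continue the same rule once around $\Gamma$. Each marked node forms a star with its unmarked preimages, and these stars partition the component. They give a one-way cover of it.

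Otherwise the stars partition the nodes outside $\Gamma$. If $\Gamma$ is even, cover it by a matching. If $\Gamma$ is odd, it is not directed, since $w$ would then have constant sign on it. So it contains a fork, and we cover it by this fork and a matching.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arms}]
\emph{Item 1.}
An initial segment of an arm, of positive even length, is again an arm. By (C1), no arm therefore has a fork centered at an odd position.

Suppose that $\G[O]$ has a singular cycle $C$. Let $M$ be a perfect matching of $\G[O]$ containing alternate edges of $C$. Some arm ends on $C$, and taking a symmetric difference with $M$ gives an $M$-alternating one. Let $b$ be its first node on $C$. The arm enters $b$ by an edge outside $M$, so $b$ is at an odd position.

Continue from $b$ through all nodes of $C$, in either direction. This gives two arms. Neither has a fork at $b$, so the two edges of $C$ at $b$ form a fork. There is no fork of $C$ centered at any other node in the color class of $b$. Hence $C$ is twisted, a contradiction. All perfect matchings of $\G[O]$ thus have the same sign, and $\Pf A[O]$ has a fixed nonzero sign on $Q(\G)$.

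Each monomial on the right of~\eqref{eq:cramer} comes from a perfect matching $M'$ of $(O\cup\{h\})\setminus\{v\}$. Its symmetric difference with a perfect matching of $O$ contains an arm $R$ from $h$ to $v$. Put weight one on $R\cup M'$ and weight zero elsewhere. Only the monomial of $M'$ survives, and $A[O]$ is nonsingular. Moreover, $N_{vh}=1$, because $R$ is not twisted. So every monomial on the right of~\eqref{eq:cramer} has the sign of $\Pf A[O]$, and $N_{vh}\geq0$.

\emph{Item 2.}
The set $K$ is a union of elementary components. Suppose that $H\subseteq K$, and take $b\in B$. An arm from some $h\in H$ to $b$ yields a perfect matching of $(O\cup\{h\})\setminus\{b\}$. Deleting $B\setminus\{b\}$ from this set leaves at least $|B|$ odd components, contrary to Tutte's bound. Hence $K\subseteq O$, and $\Pf A[K]$ is a factor of $\Pf A[O]\ne0$.
\end{proof}

\end{document}
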